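# On the inversion of the transfer theorem for variance-mean mixtures with spectrally one-sided kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transfer theorem of Korolev and Zeifman, convergence of the random scale factors to $U$ implies convergence of a randomly indexed sequence to a mixture $UY+\alpha U^{\rho+1}$, $\rho>0$. The converse is known for normal $Y$ and $\rho=1$. We study it for centered non-degenerate self-decomposable $Y$ whose Lévy density $\kappa(x)/x$ is concentrated on $(0,\infty)$. The converse holds if $Y$ is unbounded below or $\alpha\le0$. If $\kappa$ is completely monotone, it fails in every other case, even for sums of independent random variables. Gamma kernels give explicit counterexamples in which the Lyapunov fraction stays below any prescribed positive level.

## 1. Introduction

When the number of terms in a sum or the size of a sample is random, the limit law is usually a mixture. Korolev and Zeifman [6] explained how variance-mean mixtures arise in this way. Suppose that the standardized non-randomly indexed variables are asymptotically distributed as a variable $Y$, which we call the *kernel*. Suppose also that their centering is proportional to a power of their scale. If the random scale factors $U_n$ converge to $U$, then the randomly indexed variables $Z_n$ converge to
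$$Z=UY+\alpha U^{\rho+1},\qquad U\ge0\ \text{independent of }Y.\tag{1}$$

For a general kernel, the converse in [6] says only that the pairs of scale and shift approach the set of all pairs that produce the law of $Z$. For sums under the random Lindeberg condition, where $Y$ is normal and $\rho=1$, Theorem 4 of [6] says more: $Z_n$ converges *if and only if* $U_n$ does. We ask how far this equivalence extends.

The answer depends on *identifiability*, that is, on whether the law of (1) determines the law of $U$. The normal case with $\rho=1$ is treated in [5]. Teicher's results [11] concern pure scale mixtures and additively closed families, and the latter include (1) for strictly stable $Y$ of index $\rho+1$. Recently Nguyen and Nguyen [7] proved identifiability of normal mixtures whose mean is any continuous function of the variance, when the variance ranges over a compact subset of $(0,\infty)$. A related uniqueness theorem for Brownian first passage equations is given in [2]. These results rely on a convolution structure or on the normal kernel. We know of no earlier criterion for (1) in the absence of both.

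We consider centered non-degenerate self-decomposable kernels without negative jumps, with arbitrary $\rho>0$ and no restriction on the law of $U$. When the Lévy density is $\kappa(x)/x$ with $\kappa$ completely monotone, the answer is exact: *the equivalence holds if and only if $Y$ is unbounded below or $\alpha\le0$.* Thus it holds for every $\alpha$ for the normal kernel, the Gumbel kernel and the spectrally positive stable kernels of index in $(1,2)$. It fails for every $\alpha>0$ for centered gamma, inverse Gaussian and lognormal kernels. The "if" part does not need complete monotonicity.

Section 2 contains the notation and two lemmas. Identifiability is proved in Section 3, and the counterexamples are constructed in Section 4. Section 5 turns these results into limit theorems. It also shows that the random Lindeberg condition in Theorem 4 of [6] cannot be replaced by a small fixed bound on the Lyapunov fraction, even when all standardized partial sums have the same law.

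## 2. Notation. Auxiliary results

Fix $\rho>0$ and $\alpha\in\mathbb R$, and put $r=\rho+1$ and $\alpha^+=\max\{\alpha,0\}$. Weak convergence is denoted by $\Longrightarrow$.

Let $S_{n,k}$, $n,k\in\mathbb N$, be random variables. Let $N_n$ be positive integer random variables, with $N_n$ independent of $S_{n,k}$ for each $k$. Given $b_{n,k}>0$ and $d_n>0$, take centering constants of the form used in [6, (16)]:
$$a_{n,k}=\alpha_n b_{n,k}^{\,r}/d_n^{\,\rho},\qquad \alpha_n\to\alpha.\tag{2}$$
Put
$$Y_{n,k}=\frac{S_{n,k}-a_{n,k}}{b_{n,k}},\qquad U_n=\frac{b_{n,N_n}}{d_n},\qquad Z_n=\frac{S_{n,N_n}}{d_n}.$$
Let $h_{n,k}$ and $h$ be the characteristic functions of $Y_{n,k}$ and $Y$. The *coherency condition* is
$$\lim_{n\to\infty}\mathsf E\sup_{|t|\le T}|h_{n,N_n}(t)-h(t)|=0\quad\text{for every }T>0.\tag{3}$$
The *transfer theorem* [6, Theorem 1] states that under (2) and (3), $U_n\Longrightarrow U$ implies $Z_n\Longrightarrow Z$, with $Z$ given by (1).

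We write $Y\in\mathcal L_+$ if $Y$ is non-degenerate and $\mathsf Ee^{-\lambda Y}=e^{\psi(\lambda)}$ for $\operatorname{Re}\lambda\ge0$, where
$$\psi(\lambda)=\frac{\sigma^2\lambda^2}{2}+\int_0^\infty(e^{-\lambda x}-1+\lambda x)\frac{\kappa(x)}x\,dx.\tag{4}$$
Here $\kappa\ge0$ is nonincreasing and $\int_0^\infty\min\{x,1\}\kappa(x)\,dx<\infty$. These are the centered self-decomposable laws without negative jumps. They are absolutely continuous [9, Corollary 15.11, Theorem 27.13].

Put
$$c=\lim_{\lambda\to+\infty}\psi(\lambda)/\lambda=-\operatorname{ess\,inf}Y\in(0,\infty].$$
Then $c=\infty$ if $\sigma>0$, and $c=\int_0^\infty\kappa(x)\,dx$ otherwise.

For $0<s<u$, the function $\psi(u\lambda)-\psi(s\lambda)$ has the form (4), with $\sigma^2(u^2-s^2)$ in place of $\sigma^2$ and $\kappa(x/u)-\kappa(x/s)\ge0$ in place of $\kappa(x)$. Accordingly, there is a stochastically continuous process $X(u)$, $u\ge0$, with independent increments and $X(u)\overset d=uY$ [9, Theorem 16.1]. Put
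$$\xi(u)=X(u)+\alpha u^r,\qquad \Xi(u,\lambda)=\psi(u\lambda)-\alpha\lambda u^r,$$
and let $P_u$ be the law of $\xi(u)$. By convexity, for $0\le s<u$ and $\lambda>0$,
$$\psi(u\lambda)-\psi(s\lambda)\ge(1-s/u)\,\psi(u\lambda),\qquad u^r-s^r\le ru^r(1-s/u).\tag{5}$$

A finite signed measure $m$ on $[0,\infty)$ is called a *null measure* if $\int P_u\,m(du)=0$. Such a measure has total mass zero. By the Jordan decomposition, mixtures (1) are identifiable if and only if $m=0$ is the only null measure.

**Lemma 1.** *Let $Y\in\mathcal L_+$, and let $c=\infty$ or $\alpha\le0$. If $m$ is a null measure, then for every $s>0$ the signed measure*
$$q_s(A)=\int_{(s,\infty)}\mathsf P\big(\xi(u)-\xi(s)\in A\big)\,m(du)$$
*is concentrated on $[0,\infty)$.*

**Proof.** Since $m$ is null, for imaginary $\lambda$ we have
$$\int e^{-\lambda x}q_s(dx)=\int_{(s,\infty)}e^{\Xi(u,\lambda)-\Xi(s,\lambda)}m(du)=-\int_{[0,s]}e^{\Xi(u,\lambda)-\Xi(s,\lambda)}m(du).$$
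Denote the last expression by $Q(\lambda)$. It is analytic for $\operatorname{Re}\lambda>0$, continuous up to the imaginary axis, and bounded on that axis. In the closed half-plane,
$$|\psi'(z)-\sigma^2z|\le\int_0^\infty\min\{2,|z|x\}\kappa(x)\,dx=o(|z|),\qquad |z|\to\infty.\tag{6}$$
Hence $\log^+|Q(\lambda)|$ is $O(|\lambda|^2)$, and it is $o(|\lambda|^2)$ if $\sigma=0$.

We use the Phragmén–Lindelöf theorem [12, §§5.61–5.62]: if $Q$ is bounded on the sides of a sector of opening $\vartheta$ and $\log^+|Q|=o(|\lambda|^{\pi/\vartheta})$ inside, then $Q$ is bounded in the sector.

Let $\sigma=0$. By (5), for large real $\lambda$ and all $u\le s$,
$$\Xi(s,\lambda)-\Xi(u,\lambda)\ge(1-u/s)\big(\psi(s\lambda)-\alpha^+rs^r\lambda\big)\ge0.$$
So $Q$ is bounded on the positive axis, and therefore in both quadrants.

Let $\sigma>0$. By (6), on the rays $\arg\lambda=\pm\pi/6$ we have, uniformly in $u\le s$,
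$$\operatorname{Re}\big(\Xi(s,\lambda)-\Xi(u,\lambda)\big)\ge(s-u)\big(\sigma^2s/4-o(1)\big)|\lambda|^2.$$
So $Q$ is bounded on these rays, and therefore in the three sectors of opening $\pi/3$ into which they cut the half-plane.

In both cases $Q$ is bounded in the half-plane, so $nQ(\lambda)/(n+\lambda)$ belongs to the Hardy class $H^2$. By the Paley–Wiener theorem, the convolution of $q_s$ with the exponential law of mean $1/n$ vanishes on $(-\infty,0)$. Now let $n\to\infty$. ∎

**Lemma 2.** *Let $Y\in\mathcal L_+$, and let $c=\infty$ or $\alpha\le0$. If $0<s_1<s_2<\dots$ and $s_j\to u<\infty$, then almost surely $\xi(s_j)>\xi(u)$ for infinitely many $j$.*

**Proof.** For $0<s<u$, the function $\Psi(\lambda)=\psi(u\lambda)-\psi(s\lambda)$ increases from $0$ to $\infty$ on $[0,\infty)$. Since $(e^{-y}-1+y)/y^2$ decreases, we have $\Psi(2\lambda)\le4\Psi(\lambda)$. Define $\lambda_s$ by $\Psi(\lambda_s)=2$. Then $\lambda_s\to\infty$ as $s\uparrow u$.

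The variable $W=\exp\{-\lambda_s(X(u)-X(s))\}$ satisfies $\mathsf EW=e^2$ and $\mathsf EW^2\le e^8$. The Paley–Zygmund inequality gives
$$\mathsf P\big(\lambda_s(X(u)-X(s))<-1\big)\ge\mathsf P(W>\mathsf EW/2)\ge e^{-4}/4.$$
On the other hand, by (5),
$$\alpha^+\lambda_s(u^r-s^r)\le2\alpha^+ru^r\lambda_s/\psi(u\lambda_s)\to0.$$
Thus $\mathsf P(\xi(s)>\xi(u))\ge e^{-4}/4$ for $s$ close to $u$, and the event in the lemma has positive probability. Up to a null set, it is a tail event for the independent variables $\xi(s_{j+1})-\xi(s_j)$. Its probability is therefore one. ∎

## 3. Identifiable mixtures

For the normal kernel, Nguyen and Nguyen [7] derive identifiability from the immediate exit of a backward Brownian motion from the support of a heat potential. The next proof has the same pattern. Lemma 1 locates the support, and Lemma 2 provides the immediate exit.

**Theorem 1.** *Let $Y\in\mathcal L_+$ and $\rho>0$. If $Y$ is unbounded below or $\alpha\le0$, then mixtures (1) are identifiable.*

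**Proof.** Let $m$ be a null measure. We claim that for $0<s_1<\dots<s_n$ and every Borel set $A$,
$$q_{s_1}(A)=\int_{(s_1,\infty)}\mathsf P\big(\xi(u)-\xi(s_1)\in A,\ \ \xi(s_j)\le\xi(u)\text{ whenever }s_j<u\big)\,m(du).\tag{7}$$

For $n=1$ this is Lemma 1. For the induction step, write
$$q_{s_1}=q_{s_2}*\operatorname{Law}\big(\xi(s_2)-\xi(s_1)\big)+\int_{(s_1,s_2]}\operatorname{Law}\big(\xi(u)-\xi(s_1)\big)\,m(du),$$
and substitute for $q_{s_2}$ formula (7) with the points $s_2,\dots,s_n$. The events in that formula are independent of $\xi(s_2)-\xi(s_1)$. We thus obtain (7) with the restrictions for $j\ge2$ only. By Lemma 1 we may replace $A$ by $A\cap[0,\infty)$, which adds the restriction for $j=1$. This proves (7).

Now take $A=\mathbb R$ and $s_1=s$, and let the other points exhaust the rationals in $(s,\infty)$. By Lemma 2, the integrand in (7) tends to zero for every $u>s$. Hence $m((s,\infty))=q_s(\mathbb R)=0$ for all $s>0$. Since the total mass is also zero, $m=0$. ∎

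**Remark 1.** If $Y$ is unbounded below, the same proofs apply when $\alpha u^r$ is replaced by any function that is Lipschitz on bounded subsets of $[0,\infty)$.

## 4. Non-identifiable mixtures. A criterion

In Theorems 2 and 3 we take $\alpha>0$ and $c<\infty$. Then $Y=S-c$, where $S\ge0$ and
$$\mathsf Ee^{-\lambda S}=e^{-\phi(\lambda)},\qquad \phi(\lambda)=\int_0^\infty(1-e^{-\lambda x})\frac{\kappa(x)}x\,dx.$$
The law $P_u$ has Laplace transform $e^{-\Phi(u,\lambda)}$, where
$$\Phi(u,\lambda)=\lambda\ell(u)+\phi(u\lambda),\qquad \ell(u)=\alpha u^r-cu.$$

The left endpoint $\ell(u)$ of $P_u$ decreases up to $u_*=(c/(\alpha r))^{1/\rho}$. It then increases, and returns to zero at $u_0=(c/\alpha)^{1/\rho}$. For $v\in(0,u_*)$, let $v^*\in(u_*,u_0)$ be the point with $\ell(v^*)=\ell(v)$. We shall reproduce mixtures over the decreasing branch of $\ell$ by signed mixtures over the increasing branch.

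First suppose that $\theta=\kappa(0+)<\infty$. Take $\kappa$ right-continuous, and let $\eta$ be a random variable with $\mathsf P(\eta>x)=\kappa(x)/\theta$. Fix $v\in(0,u_*)$ and consider a Poisson process on $(v,\infty)$ with intensity $\theta\,ds/s$. To each of its points $s$ attach an independent jump distributed as $s\eta$. Let $\nu(s)$ be the number of jumps in $(v,s]$ and $J(s)$ their sum. Put
$$T=\inf\{s\ge v^*:\ \ell(s)-\ell(v)\ge J(s)\},\qquad \pi_v(A)=\mathsf E\big[(-1)^{\nu(T)}(T/v)^{2\theta};\ T\in A\big].$$

Stopping an exponential martingale on a curve is a classical device [10]. Here the martingale changes sign at each jump.

**Theorem 2.** *Let $Y\in\mathcal L_+$ be bounded below and let $\alpha>0$. Assume that $\theta=\kappa(0+)<\infty$ and $\mathsf ES^{2\theta/\rho}<\infty$. Then for every $v\in(0,u_*)$, $\pi_v$ is a finite signed measure on $[v^*,\infty)$ and*
$$P_v=\int P_u\,\pi_v(du).\tag{8}$$
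*In particular, mixtures (1) are not identifiable.*

**Proof.** We have $\lambda\phi'(\lambda)=\theta(1-\mathsf Ee^{-\lambda\eta})$. Hence $\mathsf Ee^{-\lambda J(s)}=e^{\phi(v\lambda)-\phi(s\lambda)}$. Thus $sS$ is distributed as $J(s)$ plus an independent copy of $vS$, and $J(s)$ is stochastically smaller than $sS$.

For $s\ge v^*$, the event $T>s$ implies $J(s)>\ell(s)-\ell(v)>\ell(s)$. Therefore
$$\mathsf P(T>s)\le\mathsf P(S>\alpha s^\rho-c),\qquad s>0,\tag{9}$$
the right side being equal to one for $s<v^*$. In particular, $\mathsf ET^{2\theta}<\infty$.

The process $\ell(s)-\ell(v)-J(s)$ is right-continuous, is nonpositive at $v^*$, and has no upward jumps. Hence $J(T)=\ell(T)-\ell(v)$.

For $\operatorname{Re}\lambda\ge0$ and $v\le s'<s$, the exponential formula for Poisson processes gives
$$\begin{aligned}\mathsf E(-1)^{\nu(s)-\nu(s')}e^{-\lambda(J(s)-J(s'))}&=\exp\Big\{-\theta\int_{s'}^s\big(1+\mathsf Ee^{-x\lambda\eta}\big)\frac{dx}x\Big\}\\&=(s'/s)^{2\theta}e^{\phi(s\lambda)-\phi(s'\lambda)}.\end{aligned}$$
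Consequently
$$M(s)=(-1)^{\nu(s)}(s/v)^{2\theta}e^{-\lambda\ell(v)-\lambda J(s)-\phi(s\lambda)}$$
is a martingale. Since $|M(s\wedge T)|\le(T/v)^{2\theta}$, optional stopping applies and yields
$$e^{-\Phi(v,\lambda)}=\mathsf E(-1)^{\nu(T)}(T/v)^{2\theta}e^{-\Phi(T,\lambda)}.$$
This is (8). ∎

**Remark 2.** The proof does not use the equality $c=\mathsf ES$. It applies to the laws of $uS+\alpha u^r-cu$ for any $c>0$.

The weights $(T/v)^{2\theta}$ blow up as $\theta\to\infty$. The next proof shows that, for completely monotone $\kappa$, the positive and negative contributions largely cancel after a smooth averaging over $v$. This removes both the assumption $\theta<\infty$ and the moment assumption.

**Theorem 3.** *Let $Y\in\mathcal L_+$ be bounded below, with $\kappa$ completely monotone, and let $\alpha>0$. Then there are a probability density $w$ on $I=[u_*/3,\,2u_*/3]$ and a real function $p$ on $(u_*,\infty)$ such that $|p(u)|\le Cu^{-1-\rho}$ and*
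$$\int_IP_v\,w(v)\,dv=\int_{u_*}^\infty P_u\,p(u)\,du.\tag{10}$$
*In particular, mixtures (1) are not identifiable.*

**Proof.** By Bernstein's theorem, $\kappa(x)=\int e^{-\tau x}\Theta(d\tau)$ for a measure $\Theta$ on $(0,\infty)$. Then
$$\phi(\lambda)=\int\log(1+\lambda/\tau)\,\Theta(d\tau),\qquad \int\tau^{-1}\Theta(d\tau)=c.$$
Define $\phi_n$ in the same way with $\Theta$ restricted to $[1/n,n]$, where $n$ is so large that $\theta_n=\Theta([1/n,n])>0$. Put
$$\Phi_n(u,\lambda)=\lambda\ell(u)+\phi_n(u\lambda),\qquad \gamma_n(z)=(z\phi_n'(z))'=\int_{[1/n,n]}\frac{\tau\,\Theta(d\tau)}{(\tau+z)^2}.$$
In the sector $\Sigma=\{|\arg z|\le2\pi/3\}$ we have $|\tau+z|\ge(\tau+|z|)/2$. Hence
$$|\phi_n'(z)|\le2\phi'(|z|)\le2c,\qquad|\gamma_n(z)|\le4c,\qquad|z\gamma_n'(z)|\le4c,\qquad z\in\Sigma.\tag{11}$$
Also $\phi'(x)\downarrow0$ as $x\to\infty$. Below, $C$ denotes constants that do not depend on $n$ or on the variables $u,v,t,\lambda$.

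*Step 1. Choice of $w$.* Put
$$\omega(t)=\operatorname{Re}\phi(iu_0t)+\log(1+t^2)=\frac12\int\log\Big(1+\frac{u_0^2t^2}{\tau^2}\Big)\Theta(d\tau)+\log(1+t^2).$$
We construct a smooth density $w$, the same for all $n$, such that
$$F_n(\lambda)=\int_Ie^{-\Phi_n(v,\lambda)}w(v)\,dv\quad\text{satisfies}\quad|F_n(it)|\le Ce^{-\omega(t)},\quad t\in\mathbb R.\tag{12}$$
By conjugation and the bound $|F_n(it)|\le1$, it suffices to consider large positive $t$.

Choose $\epsilon>0$ and $y_0\in(0,u_*/6]$ so that $\operatorname{Re}\ell'(z)\le-2\epsilon$ for $z=v+iy$ with $v\in I$ and $0\le y\le y_0$. For these $z$ we have $itz\in\Sigma$. By (11), for all large $t$, uniformly in $n$,
$$\partial_y\log|e^{-\Phi_n(z,it)}|=t\operatorname{Re}\big(\ell'(z)+\phi_n'(itz)\big)\le-\epsilon t.$$
Therefore $|e^{-\Phi_n(v+iy,it)}|\le e^{-\epsilon ty}$.

On $[0,\infty)$ the function $\omega$ increases continuously from $0$ to $\infty$, and
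$$\int_0^\infty\omega(t)t^{-2}dt=\pi u_0c/2+\pi<\infty.$$
Hence $\omega(t)=o(t)$, and the positive numbers $t_j$ defined by $\omega(t_j)=j$ satisfy $\sum_{j\ge1}1/t_j<\infty$. Put $R_j=\epsilon t_{j+j_0}/e$, with $j_0$ so large that $\sum_{j\ge1}1/R_j<u_*/6$.

Following the standard construction [4, §1.3], let $w$ be the density of $u_*/2+\sum_j\zeta_j/R_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$. The derivative of the density of $\zeta_j/R_j$ is a measure of total variation $R_j$. So $w$ is smooth, is supported in $I$, and $\|w^{(j)}\|_1\le R_1\cdots R_j$.

Let $N=\lfloor\omega(t)\rfloor-j_0\ge1$ and $f(y)=\int e^{-\Phi_n(v+iy,it)}w(v)\,dv$. Integration by parts in $v$ gives
$$|f^{(j)}(y)|\le\|w^{(j)}\|_1e^{-\epsilon ty}\le(\epsilon t/e)^je^{-\epsilon ty},\qquad j\le N.$$
By Taylor's formula at $y_0$,
$$\begin{aligned}|f(0)|&\le e^{-\epsilon ty_0}\sum_{j<N}\frac{(\epsilon ty_0/e)^j}{j!}+\Big(\frac{\epsilon t}e\Big)^N\int_0^{y_0}\frac{y^{N-1}e^{-\epsilon ty}}{(N-1)!}\,dy\\&\le e^{-\epsilon ty_0/2}+e^{-N}.\end{aligned}$$
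Since $f(0)=F_n(it)$ and $\omega(t)=o(t)$, this proves (12).

*Step 2. A Volterra equation.* The law with exponent $\phi_n$ has all moments, and its function $\kappa$ has the finite limit $\theta_n$ at zero. Apply Theorem 2 and Remark 2 to this law, and average over $v$ with density $w$. As (9) is uniform in $v$, we get a finite signed measure $\Pi_n$ on $[u_1,\infty)$, where $u_1=(2u_*/3)^*>u_*$, such that
$$F_n(\lambda)=\int e^{-\Phi_n(v,\lambda)}\,\Pi_n(dv),\qquad\lambda\in i\mathbb R.\tag{13}$$

For $u\ge u_1$ and $v\ge u_*/3$, put
$$\Lambda(u,\lambda)=\partial_u\partial_\lambda\Phi_n(u,\lambda)=\ell'(u)+\gamma_n(u\lambda),\qquad A_{u,v}(\lambda)=e^{\phi_n(u\lambda)-\phi_n(v\lambda)}\Lambda(u,\lambda).$$
The function $\log\frac{\tau+u\lambda}{\tau+v\lambda}$ is analytic on the Riemann sphere outside the segment between $-\tau/u$ and $-\tau/v$. So $A_{u,v}$ is analytic outside a compact segment of $(-\infty,0)$, and $A_{u,v}(\infty)=(u/v)^{\theta_n}\ell'(u)$. By Cauchy's formula, $A_{u,v}$ is the Laplace transform of the measure
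$$(u/v)^{\theta_n}\ell'(u)\,\delta_0(dx)+g_{u,v}(x)\mathbb I(x>0)\,dx,\qquad g_{u,v}(x)=\frac1{2\pi i}\oint e^{\lambda x}A_{u,v}(\lambda)\,d\lambda.\tag{14}$$
The contour surrounds the segment in the open left half-plane, and $g_{u,v}(x)$ is jointly continuous.

For fixed $n$ and $u$, the total variation of (14) is bounded in $v$. For $v\le u$ this follows from the contour formula. For $v>u$ it holds because $A_{u,v}$ equals $A_{u,u}$ times the Laplace transform of a probability measure.

Multiplying (13) by $e^{\phi_n(u\lambda)}\Lambda(u,\lambda)$ gives
$$\int_Ie^{-\lambda\ell(v)}A_{u,v}(\lambda)w(v)\,dv=\int e^{-\lambda\ell(v)}A_{u,v}(\lambda)\,\Pi_n(dv).$$
By (14), and since $\ell'<0$ on $I$, the left side is the transform of a finite signed measure with a continuous density. Call this density $\beta_u$.

Now compare the measures on the two sides, recalling that $\ell'>0$ on $[u_1,\infty)$. We find that $\Pi_n$ has a density $p_n$, and that for almost all $s>u_1$,
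$$\Big(\frac us\Big)^{\theta_n}\frac{\ell'(u)}{\ell'(s)}\,p_n(s)+\int_{u_1}^sg_{u,v}\big(\ell(s)-\ell(v)\big)p_n(v)\,dv=\beta_u(\ell(s)).$$
This equation for one value of $u$ shows that $p_n$ can be taken continuous. It then holds for all $u$ and $s$. Setting $s=u$, we obtain
$$p_n(u)+\int_{u_1}^uK(u,v)p_n(v)\,dv=\beta_u(\ell(u)),\qquad K(u,v)=g_{u,v}\big(\ell(u)-\ell(v)\big).\tag{15}$$

*Step 3. A bound for $K$.* We prove that
$$|K(u,v)|\le Cu^{-1-\rho}\quad\text{if }u>v\ge u_1,\ \text{ or if }v\in I\text{ and }u\ge u_0.\tag{16}$$
The cancellation used here is analogous to the tangent approximation for first passage densities [3], and to Kuranishi's averaging of the derivative of a phase.

Put $\Delta=\ell(u)-\ell(v)$. By convexity, $\Delta/(u-v)$ is at least the slope of the chord of $\ell$ over $[u_1,u]$ in the first case, and over $[u_*/3,u]$ in the second. These slopes are bounded away from zero and are asymptotic to $\alpha u^\rho$. So for some $\epsilon_0>0$,
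$$\Delta\ge\epsilon_0(u-v)u^\rho.\tag{17}$$

Put $\chi(\lambda)=\phi_n(u\lambda)-\phi_n(v\lambda)$. By (11), in $\Sigma$ we have
$$|\chi(\lambda)|\le2(u-v)|\lambda|\,\phi'(u_*|\lambda|/3)\le2c(u-v)|\lambda|.$$
Moreover, $|\chi(\lambda)|\le\Delta|\lambda|/4+C$. This follows from (17) when $8\phi'(u_*|\lambda|/3)\le\epsilon_0u^\rho$. In the opposite case both $u$ and $|\lambda|$ are bounded by constants.

Let $\Gamma$ be the boundary of $\Sigma$, oriented upwards, and let $D(\lambda)=\lambda\Delta+\chi(\lambda)$. On $\Gamma$ we have $\operatorname{Re}\lambda=-|\lambda|/2$, and so
$$|e^{D}|\le Ce^{-\Delta|\lambda|/4},\qquad|e^D-e^{\lambda\Delta}|\le C(u-v)|\lambda|e^{-\Delta|\lambda|/4}.\tag{18}$$

Since $\Delta>0$, the contour in (14) can be opened to $\Gamma$. Thus $2\pi iK(u,v)=\int_\Gamma e^D\Lambda(u,\lambda)\,d\lambda$. We also have
$$D'(\lambda)=\Delta+\int_v^u\gamma_n(s\lambda)\,ds,\qquad\int_\Gamma e^DD'\,d\lambda=\int_\Gamma e^{\lambda\Delta}d\lambda=0.$$
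Subtracting $D'/(u-v)$ from $\Lambda(u,\lambda)$, we get
$$\begin{aligned}2\pi iK(u,v)={}&\Big[\ell'(u)-\frac\Delta{u-v}\Big]\int_\Gamma(e^D-e^{\lambda\Delta})\,d\lambda\\&+\int_\Gamma e^D\Big[\frac1{u-v}\int_v^u\big(\gamma_n(u\lambda)-\gamma_n(s\lambda)\big)ds\Big]d\lambda.\end{aligned}$$
The first bracket lies between $0$ and $\ell'(u)-\ell'(v)\le C(u-v)u^{\rho-1}$. By (11), the modulus of the second is at most
$$\frac{4c}{u-v}\int_v^u\log\frac us\,ds\le4c\,\frac{u-v}u.$$
Now (18) and (17) give
$$|K(u,v)|\le C\frac{(u-v)^2u^{\rho-1}}{\Delta^2}+C\frac{u-v}{u\Delta}\le Cu^{-1-\rho},$$
which is (16).

*Step 4. Passage to the limit.* For $u\ge u_0$ we have $\ell(u)>\max_I\ell$. Hence $\beta_u(\ell(u))=\int_IK(u,v)w(v)\,dv$, and (16) bounds its modulus by $Cu^{-1-\rho}$.

For $u_1\le u\le u_0$ we have $\operatorname{Re}\phi_n(iut)\le\operatorname{Re}\phi(iu_0t)$. Fourier inversion, (11) and (12) then give
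$$|\beta_u(\ell(u))|\le\frac1{2\pi}\int e^{\operatorname{Re}\phi_n(iut)}|\Lambda(u,it)|\,|F_n(it)|\,dt\le C\int\frac{dt}{1+t^2}.$$

It now follows from (15) and (16) that
$$|p_n(u)|\le Cu^{-1-\rho}\Big(1+\int_{u_1}^u|p_n(v)|\,dv\Big).$$
Since $u^{-1-\rho}$ is integrable on $[u_1,\infty)$, Gronwall's inequality gives $|p_n(u)|\le Cu^{-1-\rho}$.

Choose a subsequence along which $u^{1+\rho}p_n(u)$ converges weak-$*$ in $L^\infty[u_1,\infty)$. Denote the limit by $u^{1+\rho}p(u)$, and put $p=0$ on $(u_*,u_1)$. For imaginary $\lambda$, the functions $e^{-\Phi_n(u,\lambda)}$ converge pointwise and boundedly to $e^{-\Phi(u,\lambda)}$. Hence (13) passes to the limit and gives (10). ∎

Theorems 1 and 3 together yield the criterion.

**Theorem 4.** *Let $Y\in\mathcal L_+$ with $\kappa$ completely monotone (possibly zero), and let $\rho>0$. Mixtures (1) are identifiable if and only if $Y$ is unbounded below or $\alpha\le0$.*

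**Remark 3.** The kernels of Theorem 3 are exactly the centered non-degenerate generalized gamma convolutions with finite mean. They include the centered gamma, inverse Gaussian and lognormal laws [1]. The centered Gumbel law has $\kappa(x)=1/(e^x-1)$ and falls under Theorem 1. The threshold is visible within the tempered stable family $\sigma=0$, $\kappa(x)=x^{-a}e^{-x}$, $0\le a<2$. For $\alpha>0$, its mixtures are identifiable exactly when $a\ge1$.

## 5. Limit theorems for randomly indexed sequences and random sums

**Theorem 5.** *Let $Y\in\mathcal L_+$ and $\rho>0$.*

*(a) Suppose that $Y$ is unbounded below or $\alpha\le0$. For every array satisfying (2) and (3), $Z_n$ converges weakly if and only if $U_n$ does. The limits are related by (1).*

*(b) Under the assumptions of Theorem 2 or Theorem 3, there is an array of sums of row-wise independent random variables satisfying (2) and (3) for which $Z_n$ converges weakly, while $U_n$ has two mutually singular subsequential limit laws.*

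**Proof.** (a) The "if" part is the transfer theorem. Conversely, let $Z_n$ converge. We first show that $\{U_n\}$ is tight.

Take $M,R>0$ and put $\epsilon=2M/R$. If $b_{n,k}>Rd_n$, the event $|S_{n,k}|\le Md_n$ confines $Y_{n,k}$ to an interval of length $\epsilon$. By Esseen's inequality [8, Ch. III], its probability is at most $2\epsilon\int_{|t|\le1/\epsilon}|h_{n,k}(t)|\,dt$. Averaging over $N_n$ and using (3), we obtain
$$\limsup_{n\to\infty}\mathsf P(U_n>R)\le\sup_n\mathsf P(|Z_n|>M)+2\epsilon\int_{|t|\le1/\epsilon}|h(t)|\,dt.$$
Since $Y$ is absolutely continuous, $h(t)\to0$ as $|t|\to\infty$. Letting $R\to\infty$ and then $M\to\infty$ proves tightness.

By the transfer theorem, all subsequential limits of $U_n$ produce the same mixture (1). By Theorem 1 their laws coincide.

(b) Normalize the positive and negative parts of a nonzero null measure. This gives variables $U$ and $U'$ with mutually singular laws and the same mixture (1). Take them independent of $\xi$, and put
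$$X_{n,j}=\xi\big(\sqrt{j/n}\big)-\xi\big(\sqrt{(j-1)/n}\big),\qquad S_{n,k}=\sum_{j\le k}X_{n,j}.\tag{19}$$
Let $b_{n,k}=\sqrt{k/n}$, $d_n=1$ and $\alpha_n=\alpha$. Then $Y_{n,k}\overset d=Y$ for all $n$ and $k$, so (3) holds.

Take $N_n=\lfloor nU^2\rfloor+1$ for even $n$ and $N_n=\lfloor nU'^2\rfloor+1$ for odd $n$. Then $U_n$ tends to $U$ along even $n$ and to $U'$ along odd $n$. By the transfer theorem, $Z_n$ has the same limit along both subsequences. ∎

We now return to the setting of Theorem 4 of [6]. For row-wise independent summands $X_{n,j}$, put
$$B_{n,k}^2=\sum_{j\le k}\operatorname{Var}X_{n,j},\qquad L_{n,k}=B_{n,k}^{-3}\sum_{j\le k}\mathsf E|X_{n,j}-\mathsf EX_{n,j}|^3,\qquad d_n^2=\mathsf EB_{n,N_n}^2.$$
That theorem assumes
$$\mathsf EX_{n,j}=\alpha_n\operatorname{Var}X_{n,j}/d_n,\qquad\alpha_n\to\alpha\ne0,\tag{20}$$
together with the random Lindeberg condition, for which $\mathsf EL_{n,N_n}\to0$ is sufficient. It concludes that $S_{n,N_n}/d_n$ converges if and only if $B_{n,N_n}^2/d_n^2$ does.

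**Theorem 6.** *For every $\alpha\ne0$ and $\varepsilon>0$ there are row-wise independent summands, and indexes independent of them, such that:*

*(i) $\mathsf EX_{n,j}=\alpha/n$, $\operatorname{Var}X_{n,j}=1/n$, and (20) holds;*

*(ii) all standardized partial sums have the same law;*

*(iii) $L_{n,N_n}\le\varepsilon$ almost surely for all $n$;*

*(iv) $S_{n,N_n}/d_n$ converges weakly, but $B_{n,N_n}^2/d_n^2=N_n/\mathsf EN_n$ does not.*

**Proof.** Changing the signs of the summands if necessary, we may assume $\alpha>0$. Let $\rho=1$, and choose an integer $\theta\ge9/\varepsilon^2$. Let $Y$ be a standardized gamma variable with shape parameter $\theta$, so that $\kappa(x)=\theta e^{-\sqrt\theta x}$.

Theorem 2 gives two distinct laws $\mu$ and $\mu'$ with the same mixture. By (9), both have all moments. The mean of (1) is $\alpha\mathsf EU^2$, so $\mu$ and $\mu'$ have the same second moment $m_2$. Choose $q\in(0,1)$ and $a>0$ with $qm_2+(1-q)a^2=1$. Let $U$ and $U'$ have the laws $q\mu+(1-q)\delta_a$ and $q\mu'+(1-q)\delta_a$. These laws are distinct, give the same mixture, and have second moment one.

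Use the summands (19), with $U$ and $U'$ independent of them. Take $N_n=\lfloor nU^2\rfloor+\theta$ for even $n$ and $N_n=\lfloor nU'^2\rfloor+\theta$ for odd $n$. Then $d_n^2=\mathsf EN_n/n\to1$, and (20) holds with $\alpha_n=\alpha d_n$. This gives (i). Properties (ii) and (iv) follow as in Theorem 5(b).

It remains to prove (iii). The fourth cumulant of $Y$ is $6/\theta$, and cumulants add, so
$$\sum_{j\le k}\mathsf E(X_{n,j}-\mathsf EX_{n,j})^4=\frac6\theta\Big(\frac kn\Big)^2+\frac{3k}{n^2}.$$
The Cauchy–Schwarz inequality now gives $L_{n,k}^2\le6/\theta+3/k$. Since $N_n\ge\theta$, we obtain $L_{n,N_n}^2\le9/\theta\le\varepsilon^2$. ∎

**Remark 4.** Kernels with jumps of both signs are not treated here. Within $\mathcal L_+$, the only undecided case is that of $\alpha>0$ and a kernel bounded below to which neither Theorem 2 nor Theorem 3 applies. Kernels without positive jumps reduce to $\mathcal L_+$ on replacing $(Y,\alpha)$ by $(-Y,-\alpha)$.
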